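\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{Arv}{Arveson's Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\title{The Convex Structure of Dimension-Free Pseudoconvex Problems over the Semidefinite Cone}
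\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider vector minimization with respect to the cone of positive semidefinite matrices. The objective depends on several Hermitian matrices and is dimension-free, that is, it is defined in all sizes and respects direct sums and unitary similarity. Suppose that it is analytic on a convex domain and pseudoconvex in all sizes. We prove that in each size a convex function of the same variables has the same descent directions at every noncritical point of the objective. Hence the two functions have the same weak minimizers over every convex set, apart from the unconstrained weak minimizers of the objective. No rank condition is needed, and several objectives are allowed. For rational data the convex function is described by a finite linear matrix inequality.

For $C^1$ objectives whose derivative is onto at a dense set of points we obtain an exact characterization. Quasiconvexity, pseudoconvexity, and sufficiency of the Fritz John conditions under all convex constraints with a Slater point, each taken in all sizes, are equivalent to being a matrix linear fractional transform of a convex function. Polynomials with $k\times k$ coefficients in this class have degree at most $2k$, and this bound is attained. Under two nondegeneracy assumptions, we also prove that the strictly feasible set of an analytic dimension-free Fritz John pseudoconvex problem is convex.

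2020 {\it Mathematics Subject Classification:} 90C29; \quad 90C46; \quad 90C22; \quad 26B25; \quad 46L52

{\it Key words and phrases:} vector optimization; semidefinite cone; Fritz John conditions; pseudoconvex and quasiconvex matrix functions; noncommutative functions
\end{abstract}

\section{Introduction}
Pseudoconvex vector functions were introduced to make first-order conditions sufficient for more problems than the convex ones (see \cite{cam05}). Ivanov \cite{iva14} studied them for arbitrary ordering cones. He extended the theorem of Crouzeix and Ferland \cite{cro82} to vector functions, defined Fritz John pseudoconvex problems with a cone constraint, and proved that their Fritz John points are weak global minimizers. These results do not say which problems belong to the new classes. In particular, they do not say how much is gained over convexity when the cone is not the Paretian one. For scalar functions, the comparison of generalized convex functions with transforms of convex ones goes back to Fenchel \cite{fen53}.

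In this paper, we study this question for the cone of positive semidefinite matrices and dimension-free data. Such data are given by formulas which make sense for matrix unknowns of every size, as is typical in systems engineering \cite{oli09}. They are also called free, or noncommutative, functions.

The convex dimension-free functions are known. The theory in one variable is due to Kraus \cite{kra36}. In several variables, Helton and McCullough \cite{hel04} proved that convex polynomials have degree at most two. Helton, McCullough and Vinnikov \cite{hel06} represented convex rational functions by the butterfly formula (\ref{but}) below, and Pascoe and Tully-Doyle \cite{pas19} extended this formula to all locally bounded convex functions. The closest result known to us under a weaker hypothesis is due to Balasubramanian and McCullough \cite{bal14}. It concerns a symmetric polynomial $p$ with real scalar coefficients and $p(0)=0$ for which the sets $\{X\mid p(X)\prec A\}$ are convex for all $A\succ0$. Then $p$ is convex and of degree at most two, or $-p$ is a sum of squares. We allow matrix coefficients and nonpolynomial functions, and our hypothesis concerns only pairs of points whose values are comparable.

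Our main result is Theorem \ref{th3}. Let $f$ be analytic on a convex domain and quasiconvex in all sizes. Then its descent directions at all noncritical points of a given size are those of one convex function of butterfly type. If $f$ is pseudoconvex, then this convex function can replace $f$ under all convex constraints at once, except at points which already minimize $f$ without constraints. The variables are not changed. When the derivative of $f$ is onto at a dense set of points, we prove more. In this case $C^1$ smoothness is enough and, after a translation, the quasiconvex functions are exactly the functions
\[
f=h\,(I-Qh)^{-1},
\]
where $h$ is a convex butterfly function and $Q$ is a constant Hermitian matrix. This class is wider than the convex one, since it contains polynomials of arbitrarily high degree. All our results need the hypothesis in all sizes. We claim nothing about functions which are pseudoconvex in one size only.

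The proofs use three known ideas. Rotations of direct sums are a standard device for operator inequalities \cite{han82}. The Hermitian forms in Proposition \ref{pr1} are noncommutative analogues of the Loewner and shifted Loewner matrices \cite{may07}, and the Hilbert space construction is in the spirit of \cite{pas19}. We remove the rank condition by means of Arveson's boundary representations \cite{arv08}.

The plan of the paper is the following. Section \ref{s2} contains definitions and auxiliary results. In Section \ref{s3} we construct the convex function, and we prove the exact characterization and the degree bound. In Section \ref{s4} we prove the main theorem. In Section \ref{s5} we consider Fritz John pseudoconvex problems whose constraint is not assumed to be convex.

\section{Preliminaries}\label{s2}
Denote by $M_{n\times m}$ the complex $n\times m$ matrices, by $M_n$ the square ones and by $H_n$ the Hermitian ones. We write $A\prec B$ ($A\preceq B$) iff $B-A$ is positive definite (semidefinite), and $\ip vw=w^*v$. Operations on tuples of matrices are performed entrywise. On a space $\C^k\otimes\C^n$ we omit identity factors. Thus a matrix $S$ acting on the second factor stands for $I\otimes S$, and a constant $Q$ acting on the first factor stands for $Q\otimes I$.

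\begin{definition}
A dimension-free domain $\Omega$ is a family of open sets $\Omega_n\subset H_n^s$, $n\ge1$, which is closed under direct sums and unitary similarity. It is called convex iff every $\Omega_n$ is convex. A dimension-free function of order $k$ assigns to each $X\in\Omega_n$ a Hermitian matrix $f(X)\in M_k\otimes M_n$ so that
\[
f(X\oplus Y)=f(X)\oplus f(Y),\qquad f(UXU^*)=Uf(X)U^*\quad(U\textrm{ unitary}).
\]
It is called $C^1$, analytic or convex iff it is $C^1$, real analytic or convex with respect to $\preceq$ on every $\Omega_n$. It is called rational iff it is given by one formula built from the variables and constant matrices by sums, products and inverses, and these inverses exist on $\Omega$.
\end{definition}

A problem with several objectives $f_1,\dots,f_l$ is the particular case $f=\diag(f_1,\dots,f_l)$. The points of $\Omega_1\subset\R^s$ are called scalar. Any of them can be translated to the origin. We denote the derivative by $Df(X)[E]$ and extend it complex linearly to $E\in M_n^s$.

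\begin{definition}[\cite{cam05,iva14}]
The function $f$ is called quasiconvex in size $n$ iff for all $X,Y\in\Omega_n$
\[
f(Y)\prec f(X)\quad\Rightarrow\quad Df(X)[Y-X]\preceq0.
\]
It is called pseudoconvex in size $n$ iff the same implication holds with $\prec0$ in the conclusion.
\end{definition}

\begin{definition}
A point $X$ of a set $\Sigma\subset\Omega_n$ is a weak minimizer of $f$ on $\Sigma$ iff no $Y\in\Sigma$ satisfies $f(Y)\prec f(X)$. A point $X$ is critical iff there is $\lambda\succeq0$, $\lambda\ne0$, such that $\tr(\lambda Df(X)[E])=0$ for all $E$.
\end{definition}

Denote by $\Omega^+$ the set of noncritical points. By separation, $X\in\Omega^+$ iff $Df(X)[E]\succ0$ for some Hermitian $E$. If $f$ is $C^1$, then $\Omega^+$ is a dimension-free domain. Arbitrarily near each $Z\in\Omega^+$ there is a point $W$ with $f(Z)\prec f(W)$.

Let $K$ be a closed convex cone with nonempty interior in a Euclidean space, and let $K^*$ be its positive polar. Consider the problem

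\medskip
Minimize $f(X)$ subject to $g(X)\in-K$, $X\in\Omega_n$.\hfill(P)
\medskip

\noindent
A feasible point $X$ is a Fritz John point iff there are $\lambda\succeq0$ and $\mu\in K^*$, not both zero, such that $\mu\cdot g(X)=0$ and $\tr(\lambda Df(X)[E])+\mu\cdot Dg(X)[E]=0$ for all Hermitian $E$.

\begin{definition}[\cite{hel06,pas19}]
A butterfly function of order $r$ is a function
\begin{equation}\label{but}
h(X)=L(X)+\Lambda(X)^*(I-T(X))^{-1}\Lambda(X).
\end{equation}
Here $L(X)=\sum L_j\otimes X_j$, $\Lambda(X)=\sum\Lambda_j\otimes X_j$ and $T(X)=\sum T_j\otimes X_j$, where $L_j\in H_r$, the $T_j$ are bounded self-adjoint operators on a Hilbert space $\cH_0$, and the $\Lambda_j:\C^r\to\cH_0$ are linear. Its domain $\cD$ consists of all $X$ for which $I-T(X)$ is positive and invertible.
\end{definition}

The domain $\cD$ is convex, and $h$ is analytic. The function $h$ is also convex, because for $X\in\cD$
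\begin{equation}\label{lmi}
h(X)\preceq A\quad\Leftrightarrow\quad
\begin{pmatrix}A-L(X)&\Lambda(X)^*\\ \Lambda(X)&I-T(X)\end{pmatrix}\succeq0 .
\end{equation}

For $X\in\Omega_n$, $Y\in\Omega_m$ and $E\in M_{n\times m}^s$, denote by $\Delta(X,Y)[E]$ the $(1,2)$ block of the derivative of $f$ at $X\oplus Y$ in the direction $\left(\begin{smallmatrix}0&E\\0&0\end{smallmatrix}\right)$. The next lemma is a Hermitian version of the difference calculus in \cite{kal14}.

\begin{lemma}\label{l1}
Let $f$ be a $C^1$ dimension-free function. Then $\Delta(X,X)=Df(X)$, $\Delta(X,Y)[E]^*=\Delta(Y,X)[E^*]$, and
\begin{gather}
Df(X^1\oplus\dots\oplus X^l)[(E_{ij})]=\big(\Delta(X^i,X^j)[E_{ij}]\big),\label{block}\\
\Delta(X,Y)[XS-SY]=f(X)S-Sf(Y),\qquad S\in M_{n\times m}.\label{comm}
\end{gather}
\end{lemma}
\begin{proof}
We have $Df(UXU^*)[UEU^*]=U\,Df(X)[E]\,U^*$. Choosing $U$ to be a scalar on each summand, we see that a direction supported in the block $(i,j)$, $i\ne j$, is mapped into this block. By a permutation of the summands and the direct sum rule, its image is $\Delta(X^i,X^j)[E_{ij}]$. The diagonal blocks are mapped by $Df(X^i)$.

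The unitary matrix $2^{-1/2}\left(\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right)$ fixes $X\oplus X$ and takes $E\oplus(-E)$ to $\left(\begin{smallmatrix}0&E\\E&0\end{smallmatrix}\right)$. Hence $\Delta(X,X)=Df(X)$, and (\ref{block}) holds. The formula for the adjoint follows from $Df(X)[E^*]=Df(X)[E]^*$.

Differentiating along unitary orbits gives $Df(W)[WA-AW]=f(W)A-Af(W)$ for skew-Hermitian $A$, and by linearity for all $A$. The choice $W=X\oplus Y$, $A=\left(\begin{smallmatrix}0&S\\0&0\end{smallmatrix}\right)$ gives (\ref{comm}).
\end{proof}

For $Q\in H_N$ let $O_Q$ be the connected component of $0$ in $\{F\in H_N\mid\det(I+QF)\ne0\}$, and put $m_Q(F)=F(I+QF)^{-1}$. These maps are known order isomorphisms (see \cite{mor23}). We include a short proof.

\begin{lemma}\label{l2}
The map $m_Q$ is a bijection of $O_Q$ onto $O_{-Q}$ with inverse $m_{-Q}$. It preserves the relation $\prec$, and $Dm_Q(F)[E]=(I+FQ)^{-1}E(I+QF)^{-1}$.
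\end{lemma}
\begin{proof}
The derivative and the identity $I-Qm_Q(F)=(I+QF)^{-1}$ are obtained by direct computation, and the identity gives the inverse. It remains to show that the segment between two points $F_0\prec F_1$ of $O_Q$ lies in $O_Q$. The matrix $I+QF$ is invertible iff the Hermitian matrix $Q+QFQ$ is nonsingular on $\ran Q$. Hence the inertia of this restriction is constant on $O_Q$. Its ordered eigenvalues do not decrease along the segment, and each has the same sign at both ends. Therefore none of them vanishes.
\end{proof}

An operator system on a finite-dimensional Hilbert space is a linear space $\cS$ of operators which contains $I$ and is closed under adjoints. Denote by $\cS'$ its commutant and by $C^*(\cS)=\cS''$ the algebra generated by it. An irreducible representation $\sigma:C^*(\cS)\to M_p$ is called a boundary representation iff it is the only completely positive map $C^*(\cS)\to M_p$ which agrees with $\sigma$ on $\cS$.

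\begin{Arv}[{\cite[Theorem 7.1]{arv08}}]
For every $A\in\cS$ we have $\norm A=\sup_\sigma\norm{\sigma(A)}$, where $\sigma$ runs over the boundary representations.
\end{Arv}

In particular, boundary representations exist. Applying the theorem to $\norm AI-A$, we see that a self-adjoint $A\in\cS$ is positive semidefinite whenever all $\sigma(A)$ are.

\begin{lemma}\label{l3}
Let $R\in C^*(\cS)$ and $H\in\cS$ be self-adjoint. Suppose that for every $p$ and every self-adjoint $A\in\cS\otimes M_p$
\[
A\succ R\otimes I_p\quad\Rightarrow\quad A\succeq H\otimes I_p.
\]
Then $\sigma(H)\preceq\sigma(R)$ for every boundary representation $\sigma$.
\end{lemma}
\begin{proof}
Let $\sigma$ act on $\C^p$, and let $C\in M_p$ be invertible with columns $c_j$. Put $\phi(A)=\sum_{i,j}\ip{\sigma(A_{ij})c_j}{c_i}$. On the self-adjoint part of $C^*(\cS)\otimes M_p$ consider the finite sublinear function
\[
q(Y)=\inf\{\phi(A)\mid A=A^*\in\cS\otimes M_p,\ A\succ Y\}.
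\]
By the Hahn--Banach theorem there is a linear functional $\psi\le q$ with $\psi(R\otimes I)=q(R\otimes I)$. We extend it complex linearly. It is positive, because $q(Y)\le0$ for $Y\preceq0$, and it agrees with $\phi$ on $\cS\otimes M_p$.

Therefore the map $\Psi(Y)=(\psi(Y\otimes\epsilon_i\epsilon_j^*))_{i,j}$, where $\epsilon_i$ is the standard basis, is completely positive \cite[Theorem 6.1]{pau02}. It equals $C^*\sigma(\cdot)C$ on $\cS$, and hence everywhere, since $\sigma$ is a boundary representation. Thus
\[
\tr(C^*\sigma(R)C)=q(R\otimes I)\ge\phi(H\otimes I)=\tr(C^*\sigma(H)C).
\]
The claim follows because $CC^*$ is an arbitrary positive definite matrix.
\end{proof}

\section{Pseudoconvex and quasiconvex matrix functions}\label{s3}
In this section $f$ is a $C^1$ dimension-free function of order $k$. Quasiconvexity says nothing directly about two points $X$ and $Z$ whose values are incomparable. We make them comparable in a larger size by adding a third point and a small rotation.

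\begin{definition}
A test in size $n$ is a triple $\tau=(Z,W,S)$, where $Z,W\in\Omega_m$ for some $m$, $f(Z)\prec f(W)$ and $S\in M_{n\times m}$. For $X\in\Omega_n$ put $F=f(X)$, $G=f(Z)$, $N=SS^*$ and
\begin{align*}
E_\tau(X)&=SZS^*-\tfrac12(NX+XN),\\
R_\tau(X)&=SGS^*-\tfrac12(NF+FN)+(FS-SG)(f(W)-G)^{-1}(FS-SG)^*.
\end{align*}
\end{definition}

\begin{lemma}\label{l4}
Let $E\in H_n^s$ satisfy $Df(X)[E]\succ R_\tau(X)$. Put
\[
U_t=\exp\begin{pmatrix}0&tS\\-tS^*&0\end{pmatrix},\qquad Y_t=U_t\big((X-t^2E)\oplus Z\big)U_t^*.
\]
Then $f(Y_t)\prec f(X\oplus W)$ for small $t>0$, and the $(1,1)$ block of $Y_t$ is $X+t^2(E_\tau(X)-E)+o(t^2)$. If $f$ is quasiconvex in size $n+m$, then $Df(X)[E]\succeq Df(X)[E_\tau(X)]$.
\end{lemma}
\begin{proof}
For bounded Hermitian $A$ and $B$ we have
\[
U_t(A\oplus B)U_t^*=\begin{pmatrix}A+t^2\big(SBS^*-\frac12(NA+AN)\big)+o(t^2)&t(SB-AS)+o(t)\\ t(SB-AS)^*+o(t)&B+o(1)\end{pmatrix}.
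\]
This gives the block of $Y_t$. We also apply it to $f(Y_t)=U_t(f(X-t^2E)\oplus G)U_t^*$. After congruence by $\diag(t^{-1}I,I)$, the matrix $f(X\oplus W)-f(Y_t)$ tends to
\[
\begin{pmatrix}Df(X)[E]-SGS^*+\frac12(NF+FN)&FS-SG\\(FS-SG)^*&f(W)-G\end{pmatrix}.
\]
This limit is positive definite, because its Schur complement is $Df(X)[E]-R_\tau(X)$. If $f$ is quasiconvex, then $Df(X\oplus W)[Y_t-X\oplus W]\preceq0$. We take the $(1,1)$ block using (\ref{block}), divide by $t^2$ and pass to the limit.
\end{proof}

If $f$ is quasiconvex and $Df(X)$ is onto, we can take $Df(X)[E]=R_\tau(X)+\varepsilon I$ with any $\varepsilon>0$. We then obtain, for every $v$,
\begin{equation}\label{key}
\ip{Df(X)[E_\tau(X)]v}{v}\le\ip{R_\tau(X)v}{v}.
\end{equation}
In general (\ref{key}) will hold only on certain subspaces, which we now describe.

On $\C^{2k}\otimes\C^n$ consider the nondegenerate skew-Hermitian form
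\[
\omega\big((a,b),(a',b')\big)=\ip a{b'}-\ip b{a'}.
\]
Put $\Gamma_Xv=(v,f(X)v)$, and let $\cG_X=\ran\Gamma_X$ be the graph of the matrix $f(X)$. It coincides with its own $\omega$-orthogonal complement. If $\xi(t)=\Gamma_{X+tE}\,v(t)$ is a differentiable curve, then direct computation gives
\begin{equation}\label{der}
\omega(\dot\xi(0),\Gamma_Xv')=-\ip{Df(X)[E]v(0)}{v'}.
\end{equation}
Consider the unital algebra
\[
\cA=\{\pi\in M_{2k}\mid\pi\cG_X\subset\cG_X\textrm{ for all }X\in\Omega\}.
\]
For $\pi\in\cA$ define $B_X(\pi)$ by $\pi\Gamma_X=\Gamma_XB_X(\pi)$. In terms of the $k\times k$ blocks of $\pi$, we have $B_X(\pi)=\pi_{11}+\pi_{12}f(X)$. Each $B_X$ is a homomorphism. Let $\pi^\sharp$ be the adjoint of $\pi$ with respect to $\omega$. Since $\cG_X$ is its own complement, $\cA$ is closed under $\sharp$.

\begin{lemma}\label{l5}
The number $\ip{R_\tau(X)v}{v}$ is the value at $S^*\Gamma_Xv$ of a Hermitian form which depends only on $Z$ and $W$. If $M$ is any of the matrices $Df(X)[E]$ or $R_\tau(X)$, then
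\begin{equation}\label{int}
M\,B_X(\pi)=B_X(\pi^\sharp)^*M\quad\textrm{for all }\pi\in\cA.
\end{equation}
\end{lemma}
\begin{proof}
The matrix $P=f(W)-G$ is invertible, so $\cG_Z$ and $\cG_W$ are complementary. Write $\xi=S^*\Gamma_Xv=(a,b)$ as $\xi_Z+\xi_W$, with $\xi_Z=\Gamma_Zp$ and $\xi_W=\Gamma_Wq$. Then $a=p+q$, $b-Ga=Pq$, and
\[
\ip{R_\tau(X)v}{v}=-{\rm Re}\,\ip{Pq}{a}+\ip{Pq}{q}=-{\rm Re}\,\ip{p}{Pq}=-{\rm Re}\,\omega(\xi_Z,\xi_W).
\]
This proves the first claim. By polarization,
\[
2\ip{R_\tau(X)v}{v'}=\omega(\xi_W,\xi'_Z)-\omega(\xi_Z,\xi'_W).
\]
The elements of $\cA$ commute with $S^*$ and with the projections $\xi\mapsto\xi_Z$ and $\xi\mapsto\xi_W$. This gives (\ref{int}) for $R_\tau(X)$. For $Df(X)[E]$ we apply (\ref{der}) to the curves $\xi(t)$ and $\pi\xi(t)$.
\end{proof}

The next proposition constructs the convex function.

\begin{proposition}\label{pr1}
Let $0\in\Omega_1^+$ and $f(0)=0$. Let $\pi\in\cA$ satisfy $\pi=\pi^2=\pi^\sharp\ne0$, and put $\cV_X=\ran B_X(\pi)$. Suppose that {\rm(\ref{key})} holds for all $X\in\Omega^+$, all $v\in\cV_X$ and all tests. Then there is a butterfly function $h$ of order $r=\dim\cV_0$, $1\le r\le k$, with $\Omega^+\subset\cD$ and
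\begin{equation}\label{VV}
Dh(X)[E]=V(X)^*\,Df(X)[E]\,V(X),\qquad X\in\Omega^+_n,
\end{equation}
where $V(X)$ is an isomorphism of $\C^r\otimes\C^n$ onto $\cV_X$. If $\pi=I$, then there is $Q\in H_k$ such that $f=h\,(I+Qf)$ on $\Omega^+$. If $f$ is rational, then $\cH_0$ can be taken finite-dimensional.
\end{proposition}
\begin{proof}
{\it Step 1. Coordinates.} The form $\omega$ is nondegenerate on $\cW=\ran\pi$. The space $\pi\cG_X=\Gamma_X\cV_X$ is its own complement in $\cW\otimes\C^n$. Indeed, if $\xi=\pi\xi$ is orthogonal to $\pi\cG_X$, then it is orthogonal to $\cG_X$, and so it belongs to $\cG_X$. Hence $\dim\cW=2r$ and $\dim\cV_X=rn$.

Choose $z\in\Omega_1^+$ with $f(z)\succ0$. Then $\cW$ is the direct sum of $\pi\cG_0$ and $\pi\cG_z$. Taking dual bases in these two spaces, we obtain an isomorphism $(\alpha,\beta):\cW\to\C^r\times\C^r$ with
\[
\omega(\xi,\xi')=\ip{\alpha\xi}{\beta\xi'}-\ip{\beta\xi}{\alpha\xi'},\qquad\ker\beta=\pi\cG_0.
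\]
If $\pi=I$, we use the original coordinates of $\C^{2k}$.

{\it Step 2. Hermitian forms.} Let $\cE$ be the vector space whose basis consists of the symbols $e=e(X,u,v)$, where $X\in\Omega_n^+$, $u\in\C^n$, $v\in\cV_X$ and $n\ge1$. Put $[e]=u^*\Gamma_Xv\in\cW$ and extend this map linearly. We write $\alpha\eta$ and $\beta\eta$ for $\alpha[\eta]$ and $\beta[\eta]$. The map $(\alpha,\beta):\cE\to\C^{2r}$ is onto, as the points $0$ and $z$ show. For $e'=e(X',u',v')$ define
\begin{align}
A_j(e,e')&=\ip{\Delta(X',X)[(0,\dots,u'u^*,\dots,0)]v}{v'},\nonumber\\
J(e,e')&=\sum_jA_j\big(e(X,X_ju,v),e'\big)+\ip{\alpha e}{\beta e'},\label{J}
\end{align}
where $u'u^*$ stands in place $j$, and extend sesquilinearly. The forms $A_j$ are Hermitian by Lemma \ref{l1}. So is $J$, because (\ref{comm}) gives
\[
\overline{J(e',e)}-J(e,e')=\ip{\Delta(X',X)[X'u'u^*-u'u^*X]v}{v'}-\omega([e],[e'])=0.
\]
For $Z\in H_m^s$ consider the Hermitian form $\Phi_Z=J\otimes I-\sum A_j\otimes Z_j$ on $\cE\otimes\C^m$. We prove that for each $Z\in\Omega_m^+$ there is a constant $c_Z$ with
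\begin{equation}\label{low}
\Phi_Z(\eta,\eta)\ge-c_Z\big(|\alpha\eta|^2+|\beta\eta|^2\big)\quad\textrm{for all }\eta\in\cE\otimes\C^m.
\end{equation}
Fix $W$ with $f(Z)\prec f(W)$. Let $\eta=\sum_ie(X^i,u^i,v^i)\otimes w^i$. Put $X=\bigoplus X^i$ and $v=\bigoplus v^i\in\cV_X$, and let $S$ be the block column with blocks $u^i(w^i)^*$. Then $[\eta]=S^*\Gamma_Xv$, and (\ref{block}) gives
\[
\Phi_Z(\eta,\eta)=\ip{Df(X)[SS^*X-SZS^*]v}{v}+\ip{\alpha\eta}{\beta\eta}.
\]
Taking real parts and applying (\ref{key}) with $\tau=(Z,W,S)$, we obtain
\[
\Phi_Z(\eta,\eta)\ge-\ip{R_\tau(X)v}{v}+{\rm Re}\,\ip{\alpha\eta}{\beta\eta}.
\]
By Lemma \ref{l5} the right-hand side is a fixed Hermitian form in $[\eta]$. This proves (\ref{low}).

{\it Step 3. The Hilbert space.} Apply (\ref{low}) to the scalar points $\pm\varepsilon\epsilon_j$ with small $\varepsilon>0$. We obtain $c\ge0$ such that for all $\eta\in\cE$ and all $j$
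\[
\varepsilon|A_j(\eta,\eta)|\le J(\eta,\eta)+c\big(|\alpha\eta|^2+|\beta\eta|^2\big).
\]
Hence $\norm\eta^2=J(\eta,\eta)+(c+1)(|\alpha\eta|^2+|\beta\eta|^2)$ defines a Hilbert seminorm for which $\alpha$, $\beta$, $J$ and $A_j$ are bounded. Let $\cH$ be the completion of $\cE$ modulo the vectors of norm zero. Relations (\ref{J}) and (\ref{low}) extend by continuity, with any $\zeta\in\cH$ in place of $e'$.

An element of $\cE$ on which $\alpha$, $\beta$ and all $J(\cdot,e')$ vanish has norm zero. Therefore, in $\cH$, the vector $e(X,u,v)$ is linear in $v$, antilinear in $u$, and equal to $e(X\oplus0,u\oplus0,v\oplus0)$. It depends continuously on $(X,u,v)$, because $\Delta$ is continuous.

Put $\cH_0=\ker\alpha\cap\ker\beta$. If one of the arguments of $J$ lies in $\cH_0$, then $J$ equals the inner product. Define $\delta:\C^r\to\cH$ by $\delta a=e(0,1,v)$, where $v\in\cV_0$ and $\alpha\Gamma_0v=a$. Then
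\[
\alpha\delta=I,\qquad\beta\delta=0,\qquad J(\delta a,\zeta)=\ip a{\beta\zeta}.
\]
Let $\gamma:\C^r\to\cH_0^\perp$ be the linear map with $\alpha\gamma=0$ and $\beta\gamma=I$. Define $Q\in H_r$ by $\ip{Qb}{b'}=J(\gamma b,\gamma b')$, and put $\nu=\gamma-\delta Q$. Then
\begin{equation}\label{nu}
\alpha\nu=-Q,\qquad\beta\nu=I,\qquad J(\nu b,\zeta)=\ip b{\alpha\zeta}.
\end{equation}
The last equality is checked separately on $\cH_0$, $\ran\delta$ and $\ran\gamma$, which together span $\cH$.

{\it Step 4. We prove that $A_j(\cdot,\nu b)=0$.} By (\ref{nu}), $J(e,\nu b)=\ip{\alpha e}{b}=\ip{\alpha e}{\beta\nu b}$. Thus (\ref{J}) gives
\[
\sum_iA_i\big(e(X,X_iu,v),\nu b\big)=0\quad\textrm{for every symbol }e(X,u,v).
\]
Fix such a symbol, of size $n$, and an index $j$. Define the tuple $X^t$ of size $n+1$ by
\[
X^t_j=\begin{pmatrix}X_j&tu\\tu^*&0\end{pmatrix},\qquad X^t_i=X_i\oplus0\quad(i\ne j).
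\]
It belongs to $\Omega^+$ for small real $t$. Apply the above identity to the symbol $e(X^t,\epsilon_{n+1},v^t)$, where $v^t=B_{X^t}(\pi)(v\oplus0)$. Only the term $i=j$ remains, and so $A_j(e(X^t,u\oplus0,v^t),\nu b)=0$ for $t\ne0$. As $t\to0$ we obtain $A_j(e(X,u,v),\nu b)=0$. The symbols span a dense subspace, which proves the claim.

{\it Step 5. The function $h$.} For $y,y'\in\cH_0$ and $a,a'\in\C^r$ define
\[
\ip{T_jy}{y'}=A_j(y,y'),\quad\ip{\Lambda_ja}{y'}=A_j(\delta a,y'),\quad\ip{L_ja}{a'}=A_j(\delta a,\delta a').
\]
By (\ref{low}), $T(X)\preceq I$ on $\Omega^+$. This also applies to $(1+\varepsilon)X$ for small $\varepsilon>0$, and therefore $\Omega^+\subset\cD$.

Let $X\in\Omega_n^+$, $v\in\cV_X$ and $\eta=\sum_ie(X,\epsilon_i,v)\otimes\epsilon_i$. Then $[\eta]=\Gamma_Xv$, and (\ref{J}) means that
\[
\Phi_X(\eta,\zeta)=\ip{\alpha\eta}{\beta\zeta}\quad\textrm{for all }\zeta\in\cH\otimes\C^n.
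\]
Write $\eta=y+\delta a+\nu b$, where $b=\beta\eta$, $a=(\alpha+Q\beta)\eta$ and $y\in\cH_0\otimes\C^n$. We take first $\zeta\in\cH_0\otimes\C^n$ and then $\zeta=\delta a'$. By Step 4 we obtain
\[
(I-T(X))y=\Lambda(X)a,\qquad b=L(X)a+\Lambda(X)^*y.
\]
Thus $b=h(X)a$, with $h$ given by (\ref{but}). Since $\dim\pi\cG_X=rn$, the space $\pi\cG_X$ is exactly the graph of $h(X)$ in the coordinates $(\alpha+Q\beta,\beta)$.

Define $V(X)a$ as the first component of the vector of $\cW\otimes\C^n\subset\C^{2k}\otimes\C^n$ whose new coordinates are $(a,h(X)a)$. This vector is then $\Gamma_XV(X)a$. As $Q$ is Hermitian, $\omega$ has the standard form in the new coordinates. Applying (\ref{der}) to $f$ and to $h$, we obtain (\ref{VV}). If $\pi=I$, then $a=(I+Qf(X))v$ and $b=f(X)v$, so $f=h\,(I+Qf)$.

{\it Step 6. Rational functions.} Let $\iota:\C^r\to\cV_0$ be an isomorphism. Near the origin
\[
h(X)=(\beta\pi\Gamma_X\iota)\big((\alpha+Q\beta)\pi\Gamma_X\iota\big)^{-1}.
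\]
If $f$ is rational, it follows that the noncommutative power series of $h$ is rational. Hence its Hankel matrix has finite rank \cite[Chapters 1 and 2]{ber11}. The Gram matrix of the vectors $T_{j_1}\cdots T_{j_l}\Lambda_j\epsilon_i$, $l\ge0$, is a submatrix of this Hankel matrix. So these vectors span a finite-dimensional space. This space reduces all $T_j$ and contains the ranges of all $\Lambda_j$, and it can replace $\cH_0$.
\end{proof}

\begin{definition}
We call $f$ regular iff, in every size $n$, the map $Df(X):H_n^s\to H_{kn}$ is onto for a dense set of points $X\in\Omega_n$.
\end{definition}

An analytic function on a convex domain is regular as soon as $Df(z)$ is onto at one scalar point $z$. Indeed, $Df(z\oplus\dots\oplus z)$ is then onto by (\ref{block}), and a nonzero analytic minor has a nowhere dense zero set. For $k=1$ this only requires that $f$ is not constant on $\Omega_1$.

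\begin{theorem}\label{th1}
Let $f$ be a regular $C^1$ dimension-free function of order $k$ on a convex domain, normalized so that $0\in\Omega_1^+$ and $f(0)=0$. Then the following are equivalent:
\begin{itemize}
\item[\rm(a)] $f$ is quasiconvex in all sizes;
\item[\rm(b)] $f$ is pseudoconvex in all sizes;
\item[\rm(c)] in all sizes, for every cone $K$ and every differentiable $K$-convex $g$ which takes a value in $-{\rm int}(K)$, each Fritz John point of {\rm(P)} is a weak global minimizer;
\item[\rm(d)] there are $Q\in H_k$ and a butterfly function $h$ of order $k$ with $\Omega\subset\cD$ such that $I-Qh$ is invertible and $f=h\,(I-Qh)^{-1}$ on $\Omega$.
\end{itemize}
In particular, each of these properties implies that $f$ is analytic.
\end{theorem}
\begin{proof}
Let (a) hold. By Lemma \ref{l4}, inequality (\ref{key}) holds for all $v$ on a dense set of points $X$, and by continuity everywhere. We apply Proposition \ref{pr1} with $\pi=I$. The open convex set $\cD_n$ contains a dense subset of the open set $\Omega_n$, and so it contains $\Omega_n$. The identity $f=h(I+Qf)$ extends to $\Omega$. It implies $(I-Qh)(I+Qf)=I$, and (d) follows.

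Let (d) hold. Since $\Omega_n$ is connected and $h(0)=0$, we have $h(\Omega_n)\subset O_{-Q}$ and $f=m_{-Q}\circ h$. If $f(Y)\prec f(X)$, then $h(Y)\prec h(X)$ by Lemma \ref{l2}. By convexity, $Dh(X)[Y-X]\prec0$. By Lemma \ref{l2} again, $Df(X)[Y-X]\prec0$. This proves (b), and (b) obviously implies (a).

Let (b) hold, and let $X$ be a Fritz John point with multipliers $\lambda,\mu$. By convexity, $\mu\cdot Dg(X)[Y-X]\le\mu\cdot g(Y)$ for all $Y$. Taking $g(Y)\in-{\rm int}(K)$, we see that $\lambda\ne0$. Hence $\tr(\lambda Df(X)[Y-X])\ge0$ for all feasible $Y$, and (b) excludes $f(Y)\prec f(X)$. Thus (c) holds.

Finally, suppose that (b) fails. Then there are $X$, $Y$ and $v\ne0$ with $f(Y)\prec f(X)$ and $\ell(Y-X)\ge0$, where $\ell(E)=\ip{Df(X)[E]v}v$. Take $K=[0,\infty)$. Put $g(Z)=-\ell(Z-X)$ if $\ell\ne0$, and $g=-1$ otherwise. Then $X$ is a Fritz John point with $\lambda=vv^*$, while $Y$ is feasible. Hence (c) fails.
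\end{proof}

The equivalence of (a) and (b) means that, for these functions, the condition on the critical points in \cite[Theorem 1]{iva14} holds automatically. We turn to polynomials. The counting argument in the next proof is similar to the one for Hessians in \cite{dym07}.

\begin{theorem}\label{th2}
Let $f$ be a noncommutative polynomial with $k\times k$ coefficients which satisfies the hypotheses and the equivalent conditions of Theorem \ref{th1} on some domain. Then $\deg f\le2k$. For every $k$ this bound is attained.
\end{theorem}
\begin{proof}
Let $\iota$ be the inclusion of $\C^k$ in $\cH_0\oplus\C^k$. On this space put
\[
N_j=\begin{pmatrix}T_j&\Lambda_j\\\Lambda_j^*&L_j\end{pmatrix},\qquad\Theta=\begin{pmatrix}I&0\\0&Q\end{pmatrix}.
\]
By (d), the column $\Xi$ with entries $(I-T)^{-1}\Lambda(I+Qf)$ and $f$ satisfies $\Xi=(\sum N_j\otimes X_j)(\iota+\Theta\Xi)$. We expand near the origin. The coefficient of $f$ at a nonempty word $w=j_1\dots j_l$ is
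\[
c_w=\iota^*V_w,\quad\textrm{where}\quad V_w=N_{j_1}\Theta N_{j_2}\cdots\Theta N_{j_l}\iota.
\]
Hence $c_{uw}=V_{\tilde u}^*\Theta V_w$ for nonempty words $u$ and $w$, where $\tilde u$ is the reversed word.

Let $d=\deg f$. Choose a word $w$ of length $d$ and a vector $a$ with $c_wa\ne0$. For $d/2<l\le d$ put $x_l=V_{w_l}a$, where $w_l$ consists of the last $l$ letters of $w$. All coefficients of length greater than $d$ vanish, so $\ip{\Theta x_l}{x_{l'}}=0$ for all $l,l'$.

The vectors $x_l$ are linearly independent. Indeed, $\iota^*x_d\ne0$. For $l<d$ write $w=uw_l$. Then $V_{\tilde u}^*\Theta$ maps $x_l$ to $c_wa$ and annihilates every $x_{l'}$ with $l'>l$. Since $\Theta$ is positive definite on $\cH_0$, the span of the $x_l$ meets $\cH_0$ only at zero. Therefore $\lceil d/2\rceil\le k$.

We prove that the bound is attained. Let $Y$ be a strictly lower triangular $k\times k$ block matrix, whose entries are arbitrary matrices, that is, pairs of Hermitian variables. Let $P=\diag(I-X^2,P_2,\dots,P_k)$, where $\norm X<1$ and $P_i\succ0$. Then
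\[
f=-(I-Y)^{-1}P\,(I-Y^*)^{-1}
\]
is a polynomial of degree $2k$. Its last diagonal entry contains the term $Y_{k,k-1}\cdots Y_{21}X^2Y_{21}^*\cdots Y_{k,k-1}^*$. The triangular factorization is a diffeomorphism onto the positive definite matrices. So $Df$ is onto at the scalar points with $X\ne0$, and $f$ is regular.

The function $\theta=-f^{-1}=(I-Y)^*P^{-1}(I-Y)$ is convex. Indeed, $P$ is concave, and $\theta\preceq A$ is equivalent to $\left(\begin{smallmatrix}A&(I-Y)^*\\I-Y&P\end{smallmatrix}\right)\succeq0$. The functions $f$ and $\theta$ order the points in the same way, and $Df=\theta^{-1}(D\theta)\theta^{-1}$. Thus $f$ is pseudoconvex in all sizes. The normalization does not change its degree.
\end{proof}

\section{Pseudoconvex problems without a rank condition}\label{s4}
Regularity is impossible when there are fewer than $k^2$ variables, and it fails for block diagonal objectives. Then some parts of $f$ may have no influence on the descent directions, and formula (d) can be false (Example \ref{ex1}). We prove that the remaining part is always convex in suitable coordinates of the graph.

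\begin{theorem}\label{th3}
Let $f$ be an analytic dimension-free function of order $k$ on a convex domain, with $0\in\Omega_1^+$. Suppose that $f$ is quasiconvex in all sizes. Then there is a butterfly function $h$ of order at most $k$ such that $\Omega^+\subset\cD$ and, for all $n$, $X\in\Omega_n^+$ and $E\in H_n^s$,
\begin{equation}\label{cones}
Df(X)[E]\prec0\quad\Leftrightarrow\quad Dh(X)[E]\prec0 .
\end{equation}
If $f$ is rational, then the linear matrix inequality {\rm(\ref{lmi})} can be taken finite.
\end{theorem}

\begin{remark}\label{r1}
If one size $n$ is of interest, the scalar noncritical point is not needed. Choose a basis of $H_n$ and identify $H_{nm}^s$ with $H_m^{sn^2}$. The restrictions of $f$ to the sizes $nm$ form a dimension-free function of order $kn$, whose scalar points are the points of $\Omega_n$. It inherits analyticity, rationality and quasiconvexity. After a translation, Theorem \ref{th3} applies to it whenever $\Omega_n^+\ne\emptyset$.
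\end{remark}

We prepare the proof. We can assume that $f(0)=0$. For $X\in\Omega_n^+$ choose $P=Df(X)[E_0]\succ0$, and equip $\C^k\otimes\C^n$ with the inner product $\ip{Pv}{v'}$. For this inner product
\[
\cS_X=\{P^{-1}Df(X)[E]\mid E\in M_n^s\}
\]
is an operator system, and $P^{-1}M$ is a positive operator iff $M\succeq0$. By (\ref{int}), $B_X$ takes $\sharp$ to the adjoint, and
\begin{equation}\label{incl}
B_X(\cA)\subset\cS_X',\qquad P^{-1}R_\tau(X)\in B_X(\cA)'.
\end{equation}
If $z\in\Omega_1^+$ and $f(z)\succ0$, then $B_{0\oplus z}$ is injective, because $\cG_0$ and $\cG_z$ span $\C^{2k}$. Hence $\cA$ is a finite-dimensional $C^*$-algebra.

Call $X\in\Omega^+$ generic iff $B_X(\cA)=\cS_X'$. The next lemma shows that, at most points of large size, every splitting of the derivative comes from a constant splitting of the graphs.

\begin{lemma}\label{l6}
There is $n_0$ such that the generic points are dense in $\Omega_n^+$ for all $n\ge n_0$.
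\end{lemma}
\begin{proof}
For $X\in\Omega$ let $\cC_X$ be the linear space of all pairs $(A,B)$ with $A\,Df(X)[E]=Df(X)[E]\,B$ for all $E$. If $X\in\Omega^+$, then $A=PBP^{-1}$, and $(A,B)\mapsto B$ is an isomorphism onto $\cS_X'$.

Let $X=\bigoplus X^i$ with all $X^i\in\Omega^+$, and take $E_0$ block diagonal. The projections on the summands belong to $\cS_X$, so $A$ and $B$ are block diagonal. By (\ref{block}), the elements of $\cC_X$ are the families $(A_i,B_i)$ with
\begin{equation}\label{fam}
A_i\,\Delta(X^i,X^j)[E]=\Delta(X^i,X^j)[E]\,B_j\quad\textrm{for all }i,j,E.
\end{equation}

Let $\cU$ be the set of all $X\in\Omega^+$ for which the matrices $\Delta(0,X)[E]$ have no common nonzero null vector. It is open and closed under direct sums, and it contains the origin in each size. Fix a scalar $z\in\cU$ with $f(z)\succ0$. By (\ref{fam}), for $X\in\cU$ an element of $\cC_{0\oplus z\oplus X}$ is determined by its block $A_0$ at the summand $0$. Therefore the restriction map
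\[
\cC_{0\oplus z\oplus X\oplus X'}\to\cC_{0\oplus z\oplus X}
\]
is injective for $X,X'\in\cU$. Choose $X\in\cU$ for which $\dim\cC_{0\oplus z\oplus X}$ is minimal, and let $n_0$ be the size of $0\oplus z\oplus X$. For $n\ge n_0$ add zero summands to obtain a point $Y$ of size $n$. By minimality, each $(A,B)\in\cC_Y$ extends to $Y\oplus X'$, for every $X'\in\cU$.

Fix $(A,B)\in\cC_Y$, with blocks $A_0$ and $A_z$ at the first two summands. For $y\in\{0,z\}$ put $\rho_y(a,b)=f(y)a-b$. The map $(\rho_0,\rho_z)$ is an automorphism of $\C^{2k}$. So there is a unique $\pi\in M_{2k}$ with $\rho_y\pi=A_y\rho_y$ for both values of $y$.

Let $X^j$ be any summand of $Y\oplus X'$. In (\ref{fam}) take $X^i=y$ and $E=yS-SX^j$, where $S$ is an arbitrary row. By (\ref{comm}) we obtain
\[
A_y\big(f(y)-f(X^j)\big)=\big(f(y)-f(X^j)\big)B_j,\qquad y\in\{0,z\}.
\]
This means that $\pi\Gamma_{X^j}=\Gamma_{X^j}B_j$. In particular, $\pi\cG_{X'}\subset\cG_{X'}$ for all $X'\in\cU$. The inclusion is equivalent to the analytic identity $f\,(\pi_{11}+\pi_{12}f)=\pi_{21}+\pi_{22}f$. Since $\Omega$ is connected in each size, $\pi\in\cA$. Moreover $B=B_Y(\pi)$. Thus $Y$ is generic.

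Outside the zero set of a nonzero analytic function on $\Omega_n$, which is a product of two minors, we have
\[
\dim\cC_X\le\dim\cC_Y=\dim B_Y(\cA)\le\dim B_X(\cA).
\]
By (\ref{incl}), every noncritical $X$ outside this set is generic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Let $\pi_1,\dots,\pi_l$ be the minimal central projections of $\cA$, and put $\cV_X^i=\ran B_X(\pi_i)$.

Suppose first that $X$ is generic. Then $C^*(\cS_X)=B_X(\cA)'$. Its irreducible representations $\sigma_i$ correspond to the nonzero spaces $\cV^i_X$, and its action on $\cV_X^i$ is a multiple of $\sigma_i$. For a test $\tau$ put
\[
R=P^{-1}R_\tau(X),\qquad H=P^{-1}Df(X)[E_\tau(X)].
\]
Then $H\in\cS_X$, and $R\in C^*(\cS_X)$ by (\ref{incl}). Apply Lemma \ref{l4} to the direct sums of $p$ copies of $X$, $Z$, $W$ and $S$. In view of (\ref{block}), this gives exactly the hypothesis of Lemma \ref{l3}. We conclude:

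\medskip\noindent
$(*)$ If $X$ is generic and $\sigma_i$ is a boundary representation for $\cS_X$, then (\ref{key}) holds on $\cV_X^i$ for all tests.
\medskip

Call the index $i$ good iff (\ref{key}) holds on $\cV_X^i$ for all $X\in\Omega^+$ and all tests. For every other index choose a point, a test and a vector which violate it. Let $X^\flat$ be the direct sum of these points and of $n_0$ zero summands.

Let $X\in\Omega^+$ be arbitrary. Extending the matrices $S$ and the vectors $v$ by zeros, we see that all these violations occur at $X\oplus X^\flat$. They persist at nearby points, because the idempotents $B_X(\pi_i)$ depend continuously on $X$. Thus, by $(*)$, at every generic point $\hat X$ near $X\oplus X^\flat$ all boundary representations have good indices. By Lemma \ref{l6} such points exist arbitrarily near $X\oplus X^\flat$. In particular, some index is good.

Let $\pi$ be the sum of the $\pi_i$ with good indices, and let $\cV_X=\ran B_X(\pi)$. By (\ref{int}), different spaces $\cV_X^i$ are orthogonal for both forms in (\ref{key}). Hence (\ref{key}) holds on $\cV_X$, and Proposition \ref{pr1} gives a function $h$ which satisfies (\ref{VV}). The implication $\Rightarrow$ in (\ref{cones}) and the claim for rational $f$ follow.

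Conversely, let $Dh(X)[E]\prec0$. Then $Df(X)[E]$ is negative definite on $\cV_X$, and so is $Df(X)[E+\varepsilon E_0]$ for some $\varepsilon>0$. Choose $E^\flat$ with $Df(X^\flat)[E^\flat]\prec0$, and put $\hat E=(E+\varepsilon E_0)\oplus E^\flat$. For generic $\hat X$ near $X\oplus X^\flat$, the matrix $Df(\hat X)[\hat E]$ is negative definite on $\cV_{\hat X}$. The corresponding element of $\cS_{\hat X}$ is therefore negative in all boundary representations. By Arveson's theorem, $Df(\hat X)[\hat E]\preceq0$. Passing to the limit and taking the first block, we obtain
\[
Df(X)[E]\preceq-\varepsilon Df(X)[E_0]\prec0.\qedhere
\]
\end{proof}

For a pseudoconvex function the critical points are exactly the unconstrained weak minimizers. The next result describes all other solutions of all problems with a convex feasible set.

\begin{corollary}\label{c1}
Let $f$ be an analytic dimension-free function of order $k$ on a convex domain, pseudoconvex in all sizes, and let $\Omega_n^+\ne\emptyset$. Then there are an open convex set $\cD_n\supset\Omega_n^+$ and an analytic convex function $h:\cD_n\to H_r$, $r\le kn$, with the following property. For every convex set $\Sigma\subset\Omega_n$, a point $X\in\Sigma\cap\Omega_n^+$ is a weak minimizer of $f$ on $\Sigma$ if and only if it is a weak minimizer of $h$ on $\Sigma\cap\cD_n$. If $f$ is rational, then $\cD_n$ and the epigraph of $h$ are given by finite linear matrix inequalities.
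\end{corollary}
\begin{proof}
Take $h$ from Theorem \ref{th3} and Remark \ref{r1}. By pseudoconvexity of $f$ and convexity of $\Sigma$, the point $X$ fails to be a weak minimizer of $f$ iff $Df(X)[Y-X]\prec0$ for some $Y\in\Sigma$. Moving $Y$ towards $X$, we can assume that $Y\in\cD_n$. The same criterion holds for $h$ on $\Sigma\cap\cD_n$, and we apply (\ref{cones}).
\end{proof}

The rank condition in the exact characterization can also be replaced by irreducibility.

\begin{corollary}\label{c2}
Theorem \ref{th1} and the bound in Theorem \ref{th2} remain true if regularity is replaced by the following assumptions: $f$ is analytic, $\Omega_n^+$ is dense in $\Omega_n$ for all $n$, and no congruence brings the partial derivatives $\partial_1f(0),\dots,\partial_sf(0)\in H_k$ to a common nontrivial block diagonal form.
\end{corollary}
\begin{proof}
Regularity was used only to derive (d) from (a). Take $\pi$ from the proof of Theorem \ref{th3}. The range and the kernel of $B_0(\pi)$ are orthogonal for all the forms $\partial_jf(0)$, by (\ref{int}), and the range is nonzero. Hence $r=k$ and $\pi=I$. Proposition \ref{pr1} gives $f=h(I+Qf)$ on $\Omega^+$, and (d) follows by density as before.
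\end{proof}

\section{FJ-pseudoconvex problems with a matrix constraint}\label{s5}
Now let the constraint in (P) be $g(X)\preceq0$, where $g$ is also dimension-free. We do not assume that the feasible set is convex. The multipliers $\mu\succeq0$ with $\tr(\mu g(X))=0$ are those supported on $\ker g(X)$. Therefore Ivanov's definition takes the following form.

\begin{definition}[\cite{iva14}]
The problem {\rm(P)} is FJ-pseudoconvex in size $n$ iff, for all feasible $X,Y\in\Omega_n$ with $f(Y)\prec f(X)$, we have $Df(X)[Y-X]\prec0$ and $Dg(X)[Y-X]$ is negative definite on $\ker g(X)$.
\end{definition}

Denote by $\Sigma_n=\{X\in\Omega_n\mid g(X)\prec0\}$ the strictly feasible set and by $\overline\Sigma_n$ its closure in $\Omega_n$.

\begin{definition}
A point $X\in\overline\Sigma_n\setminus\Sigma_n$ is called transversal iff there are $E_0,E_1\in H_n^s$ such that $Df(X)[E_0]\succ0$, the quadratic form of $Dg(X)[E_0]$ vanishes on $\ker g(X)$, and $Dg(X)[E_1]$ is positive definite on $\ker g(X)$.
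\end{definition}

Suppose that $\ker g(X)$ is spanned by one vector $v$. Then transversality means that the gradients of $\ip{g(\cdot)v}v$ and $\tr(\lambda f)$ at $X$ are linearly independent for every nonzero $\lambda\succeq0$.

\begin{theorem}\label{th4}
Let $f$ and $g$ be analytic dimension-free functions on a convex domain, and let {\rm(P)} be FJ-pseudoconvex in all sizes. Suppose that, in all sizes, the noncritical points of $f$ are dense in $\Sigma_n$ and the transversal points are dense in $\overline\Sigma_n\setminus\Sigma_n$. Then every $\Sigma_n$ is convex.

Moreover, if $\Sigma_n\ne\emptyset$, then there is a convex matrix function $h$ on an open convex set $\cD_n\supset\Sigma_n$ with the following property. A point $X\in\overline\Sigma_n\cap\cD_n$ which is noncritical for $f$ is a weak global minimizer of {\rm(P)} if and only if it is a weak minimizer of $h$ on $\overline\Sigma_n\cap\cD_n$.
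\end{theorem}
\begin{proof}
Let $X$ be transversal. Choose $v\in\ker g(X)$, $v\ne0$, and put $\ell(E)=\ip{Dg(X)[E]v}v$. Then $\ell(E_0)=0$ and $\ell(E_1)>0$. Let $Z\in\Sigma_n$ be noncritical, and choose $W\in\Sigma_n$ with $f(Z)\prec f(W)$. For the test $\tau=(Z,W,I)$ we have $E_\tau(X)=Z-X$.

Take $c$ so large that $E=cE_0+\varepsilon E_1$ satisfies $Df(X)[E]\succ R_\tau(X)$ for all $\varepsilon\in(0,1]$. The matrix $Dg(X)[E]$ is positive definite on $\ker g(X)$, so $g(X-t^2E)\prec0$ for small $t>0$. Therefore the point $Y_t$ of Lemma \ref{l4} is feasible, and $f(Y_t)\prec f(X\oplus W)$. We apply FJ-pseudoconvexity at $X\oplus W$ to the vector $v\oplus0$, divide by $t^2$ and let $t\to0$. This gives $\ell(Z-X-E)\le0$. As $\varepsilon\to0$, we obtain $\ell(Z-X)\le0$. By density this holds for all $Z\in\Sigma_n$.

Thus $\Sigma_n$ has a supporting hyperplane at every transversal point, and by a limit at every boundary point in $\Omega_n$. At the remaining boundary points we use a supporting hyperplane of $\Omega_n$. The open set $\Sigma_n$ lies strictly on one side of each of these hyperplanes. Hence a segment with ends in $\Sigma_n$ contains no boundary point, and $\Sigma_n$ is convex.

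The restriction of $f$ to the convex dimension-free domain $\Sigma=(\Sigma_n)$ is pseudoconvex in all sizes. Theorem \ref{th3} and Remark \ref{r1} give $h$ on an open convex set $\cD_n$, which contains $\Sigma_n$ by density.

Let $X\in\overline\Sigma_n\cap\cD_n$ be noncritical. It is a limit of noncritical points of $\Sigma_n$. We show that (\ref{cones}) holds at $X$. By continuity, the vector with coordinates $(a,h(X)a)$ in Step 5 of Proposition \ref{pr1} is still $\Gamma_XV(X)a$. So $V(X)$ is injective and (\ref{VV}) holds, which gives the implication $\Rightarrow$. Conversely, let $Dh(X)[E]\prec0$, and choose $E'$ with $Df(X)[E']\succ0$. For small $\varepsilon>0$ we apply (\ref{cones}) to $E+\varepsilon E'$ at the approximating points. In the limit, $Df(X)[E]\preceq-\varepsilon Df(X)[E']\prec0$.

Suppose that $h(Y)\prec h(X)$ for some $Y\in\overline\Sigma_n\cap\cD_n$. Then $Df(X)[Y-X]\prec0$, and the segment $[X,Y]$ is feasible. So $X$ is not a weak minimizer of (P). Conversely, let $Y$ be feasible and $f(Y)\prec f(X)$. By FJ-pseudoconvexity, $X+t(Y-X)\in\Sigma_n$ for small $t>0$, and by (\ref{cones}), $Dh(X)[Y-X]\prec0$. So $X$ is not a weak minimizer of $h$.
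\end{proof}

We end with two examples. The first shows that the conclusion of Theorem \ref{th3} cannot be replaced by formula (d) of Theorem \ref{th1}.

\begin{example}\label{ex1}
Let $f(X)=\diag(X,X^{1/2})$ for $X\succ0$. The derivative of the square root preserves negative definiteness. Hence $f$ is pseudoconvex in all sizes, and it has the descent directions of $h(X)=X$.

Suppose that $f$ had the form (d) after normalization. Differentiating $h=m_Q\circ f$ twice, we would obtain
\[
Df(X)[E]v=0\quad\Rightarrow\quad\ip{D^2f(X)[E,E]v}{v}\ge0.
\]
Take $X=\diag(1,4)$ and $E=\left(\begin{smallmatrix}2&3\\3&4\end{smallmatrix}\right)$. The first two derivatives of the square root in this direction are
\[
\begin{pmatrix}1&1\\1&1\end{pmatrix}\quad\textrm{and}\quad-\begin{pmatrix}2&4/3\\4/3&1\end{pmatrix}.
\]
Let $v$ be the vector $(1,-1)$ in the second block of $f$. Then $Df(X)[E]v=0$, but $\ip{D^2f(X)[E,E]v}{v}=-1/3$.
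\end{example}

The second example shows that transversality cannot be omitted from Theorem \ref{th4}.

\begin{example}
Let $f(X)=X^2$ and $g(X)=I-X^2$. If $X$ and $Y$ are feasible and $Y^2\prec X^2$, then $\ker g(X)=\{0\}$, and $Df(X)[Y-X]\prec0$ by convexity. So (P) is FJ-pseudoconvex in all sizes. No feasible point is critical for $f$, because $Df(X)[X]=2X^2\succ0$. However, $\Sigma_1=\{x\in\R\mid |x|>1\}$ is not convex.
\end{example}

\end{document}
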